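# A SHORT PROOF OF STRONG CONVERGENCE FOR AN INERTIAL SELF-ADAPTIVE ALGORITHM FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Rehman, Kumam, Shehu, Ozdemir and Kumam that their inertial subgradient extragradient algorithm converges strongly to the least-norm solution of a solvable equilibrium problem in a real Hilbert space. The bifunction is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in its first variable, and convex and subdifferentiable in its second. The proof needs no auxiliary lemma on real sequences, no preliminary bound on the iterates, and no split into monotone and non-monotone cases. As in the original proof, the Lipschitz-type inequality is applied at points outside the feasible set. An example shows that the theorem fails if this inequality is assumed on the feasible set alone.

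**Keywords.** Equilibrium problem; Halpern iteration; Least-norm solution; Strong convergence; Subgradient extragradient method.

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $\mathbb C\subset\mathbb H$ is nonempty, closed and convex, and $f:\mathbb H\times\mathbb H\to\mathbb R$ vanishes on the diagonal of $\mathbb C\times\mathbb C$. The equilibrium problem [1, 2] asks for a point $p\in\mathbb C$ with

$$f(p,z)\ge 0,\quad\forall z\in\mathbb C. \tag{EP}$$

We write $S=EP(f,\mathbb C)$ for its solution set. Convex minimization problems and variational inequalities are both of this form.

Korpelevich's extragradient method [3] was carried over to (EP) in [4, 5]. For variational inequalities, Censor et al. [6] replaced the feasible set in its second step by a half-space. Anchoring in the sense of Halpern [7] makes the resulting method strongly convergent, as Hieu [8] showed for (EP). Rehman et al. [9] combined anchoring with inertia and an adaptive stepsize that may increase. Their main result, [9, Theorem 3.1], states that the iterates converge in norm to the solution of least norm.

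The proof in [9] first bounds the iterates. It then derives two recursive estimates and treats two cases, according to whether the distance to the solution is eventually monotone. The first case rests on a lemma of Xu [10] and the second on a lemma of Maingé [11]. The shortest alternative known to us uses the lemma of Saejung and Yotkaew [12], or the similar one of He and Yang [13]. This moves the two cases into the proof of the lemma, but the bound and both recursive estimates must still be supplied. See also [16] for a general theorem on anchored iterations, and [17, Lemma 3.1] for a recent scalar lemma of the same family. It is natural to ask whether this machinery can be dispensed with altogether.

We show that it can. We expand the squared distance to the solution about the anchored point instead of the current iterate. We then examine only the steps at which this quantity drops by at most a small multiple of the anchoring parameter. There are always infinitely many such steps. Along them a single inequality, (3.5), gives boundedness, vanishing residuals and closeness to the solution. At all other steps the distance decreases, so nothing remains to be proved.

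Several ingredients come from earlier work. Lemmas 3.1 and 3.2 are the standard estimates for this method (cf. [5, 8, 9]), and we prove them in full. Examining the steps at which descent fails is the idea of [11, 12]. A descent threshold proportional to a non-summable parameter is familiar from subgradient methods [14]. Absorbing small errors into the anchor is also known (cf. [15]). Our contribution is the reduction of the whole asymptotic argument to (3.5).

One hypothesis needs comment. In [9] the Lipschitz-type inequality is written for three points of $\mathbb C$. The proof of [9, Lemma 3.1], however, applies it to triples whose first and last points need not lie in $\mathbb C$. We state it in the form in which it is used there; other authors impose it on all of $\mathbb H$ [18, Assumption 3.1]. With the inequality on $\mathbb C$ alone, the theorem is false.

Section 2 lists the assumptions and two elementary facts. Section 3 recalls the algorithm and proves the theorem. Section 4 gives the counterexample just mentioned.

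## 2. Preliminaries

We use the following conditions.

(C1) If $x,y\in\mathbb C$ and $f(x,y)\ge0$, then $f(y,x)\le0$.

(C2) There are $c_1,c_2>0$ such that, for all $y\in\mathbb C$ and $x,z\in\mathbb H$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

(C3) If $\{x_k\}\subset\mathbb C$ and $x_k\rightharpoonup q$, then $\limsup_k f(x_k,z)\le f(q,z)$ for all $z\in\mathbb C$.

(C4) For every $x\in\mathbb H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$; moreover, $S\neq\emptyset$.

We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$, and $N_{\mathbb C}(y)=\{v:\langle v,z-y\rangle\le0,\ \forall z\in\mathbb C\}$ for the normal cone. If a set $K$ has a unique point nearest to $x$, that point is denoted by $P_K(x)$.

**Lemma 2.1.** *Let $g:\mathbb H\to\mathbb R$ be convex, and let $v$ minimize $g+\frac12\|x-\cdot\|^2$ over a convex set $K$. Then $\langle x-v,z-v\rangle\le g(z)-g(v)$ for all $z\in K$.*

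*Proof.* Compare $v$ with $v+t(z-v)$ for $t\in(0,1)$. By convexity,
$$0\le t[g(z)-g(v)]-t\langle x-v,z-v\rangle+\tfrac{t^2}{2}\|z-v\|^2.$$
Divide by $t$ and let $t\to0$. □

**Lemma 2.2.** *Assume* (C3). *If $\{x_k\}\subset\mathbb C$, $x_k\rightharpoonup q$, and $\liminf_k f(x_k,z)\ge0$ for all $z\in\mathbb C$, then $q\in S$.*

*Proof.* The set $\mathbb C$ is weakly closed, so $q\in\mathbb C$. By (C3), $f(q,z)\ge0$ for all $z\in\mathbb C$. □

## 3. Main Results

We first recall the method of [9].

**Algorithm 3.1.**

***Step 0:*** Fix $u_0,u_1\in\mathbb C$, $\alpha\ge0$, $\zeta_1>0$ and $\mu\in(0,1)$. Fix sequences $\varphi_n\ge0$, $\beta_n\in(0,1)$ and $\varepsilon_n>0$ with
$$\sum_n\varphi_n<\infty,\qquad\beta_n\to0,\qquad\sum_n\beta_n=\infty,\qquad\varepsilon_n/\beta_n\to0.$$
For $n=1,2,\dots$, carry out Steps 1–4.

***Step 1:*** Take $\alpha_n\in[0,\alpha]$ with $\alpha_n\|u_n-u_{n-1}\|\le\varepsilon_n$, and put
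$$\chi_n=(1-\beta_n)\big[u_n+\alpha_n(u_n-u_{n-1})\big].$$

***Step 2:*** Let $y_n$ minimize $\zeta_nf(\chi_n,\cdot)+\frac12\|\chi_n-\cdot\|^2$ over $\mathbb C$.

***Step 3:*** Take $\omega_n\in\partial_2f(\chi_n,y_n)$ with $\chi_n-\zeta_n\omega_n-y_n\in N_{\mathbb C}(y_n)$. Let $u_{n+1}$ minimize $\zeta_nf(y_n,\cdot)+\frac12\|\chi_n-\cdot\|^2$ over
$$\mathbb H_n=\{w\in\mathbb H:\langle\chi_n-\zeta_n\omega_n-y_n,w-y_n\rangle\le0\}.$$

***Step 4:*** With
$$r_n=\|\chi_n-y_n\|^2+\|u_{n+1}-y_n\|^2,\qquad\Delta_n=f(\chi_n,u_{n+1})-f(\chi_n,y_n)-f(y_n,u_{n+1}),$$
put
$$\zeta_{n+1}=\begin{cases}\min\{\zeta_n+\varphi_n,\ \mu r_n/(2\Delta_n)\}&\text{if }\Delta_n>0,\\ \zeta_n+\varphi_n&\text{otherwise.}\end{cases}$$

The version in [9] stops when $\chi_n=y_n$, in which case $y_n\in S$ by Lemma 2.1. The convergence theorem concerns infinite sequences, so we omit this test. Every infinite run of the version in [9] is a run of Algorithm 3.1.

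**Lemma 3.1.** *Under* (C2), *the sequence $\{\zeta_n\}$ has a positive limit.*

*Proof.* Let $c=\max\{c_1,c_2\}$. By (C2), $\Delta_n\le cr_n$, so $\zeta_n\ge\min\{\zeta_1,\mu/(2c)\}$ by induction. Since $\zeta_{n+1}\le\zeta_n+\varphi_n$, the positive sequence $\zeta_n+\sum_{k\ge n}\varphi_k$ is nonincreasing and hence convergent. The tail sum tends to $0$, so $\{\zeta_n\}$ converges too. □

**Lemma 3.2.** *Assume* (C2) *and* (C4), *and let $\kappa=(1-\mu)/2$. There is $N$ such that*
$$\|u_{n+1}-z\|^2+\kappa r_n\le\|\chi_n-z\|^2+2\zeta_nf(y_n,z),\quad\forall n\ge N,\ \forall z\in\mathbb C. \tag{3.1}$$

*Proof.* The choice of $\omega_n$ ensures $\mathbb C\subset\mathbb H_n$, so Lemma 2.1 gives
$$\langle\chi_n-u_{n+1},z-u_{n+1}\rangle\le\zeta_n[f(y_n,z)-f(y_n,u_{n+1})].$$
Since $u_{n+1}\in\mathbb H_n$ and $\omega_n\in\partial_2f(\chi_n,y_n)$,
$$\langle\chi_n-y_n,u_{n+1}-y_n\rangle\le\zeta_n\langle\omega_n,u_{n+1}-y_n\rangle\le\zeta_n[f(\chi_n,u_{n+1})-f(\chi_n,y_n)].$$
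Add these inequalities and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ to obtain
$$\|u_{n+1}-z\|^2-\|\chi_n-z\|^2+r_n\le2\zeta_nf(y_n,z)+2\zeta_n\Delta_n.$$
By Step 4, $2\zeta_n\Delta_n\le\mu(\zeta_n/\zeta_{n+1})r_n$. By Lemma 3.1, $\mu\zeta_n/\zeta_{n+1}\to\mu<1-\kappa$, and (3.1) follows. □

**Theorem 3.1.** *Assume* (C1)–(C4) *as stated in Section 2. Then every sequence $\{u_n\}$ generated by Algorithm 3.1 converges strongly to $P_S(0)$, the unique solution of* (EP) *of least norm.*

*Proof.* By Lemma 2.2, the nonempty set $S$ is weakly sequentially closed, so it contains a point of least norm. Let $p$ be any such point, and put $a_n=\|u_n-p\|^2$. We show that $a_n\to0$, which also proves that $p$ is unique.

Since $f(p,y_n)\ge0$, condition (C1) gives $f(y_n,p)\le0$. Hence, by (3.1),
$$a_{n+1}+\kappa r_n\le\|\chi_n-p\|^2,\quad\forall n\ge N. \tag{3.2}$$
Put $\gamma_n=\beta_n/(1-\beta_n)$ and $e_n=\alpha_n(u_n-u_{n-1})/\gamma_n$. Then $\gamma_n\to0$, $\sum_n\gamma_n=\infty$ and $\|e_n\|\le\varepsilon_n/\beta_n\to0$. Step 1 can be rewritten as $u_n=\chi_n+\gamma_n(\chi_n-e_n)$, so
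$$a_n\ge\|\chi_n-p\|^2+2\gamma_n\langle\chi_n-e_n,\chi_n-p\rangle. \tag{3.3}$$

Fix $\delta>0$ and let
$$I=\{n\ge N:\ a_n-a_{n+1}\le\delta\gamma_n\}. \tag{3.4}$$
This set is infinite, since otherwise $\sum_n\gamma_n=\infty$ would force $a_n\to-\infty$. By (3.2) and (3.3),
$$\kappa\,\frac{r_n}{\gamma_n}+2\langle\chi_n-e_n,\chi_n-p\rangle\le\delta,\quad\forall n\in I. \tag{3.5}$$

The inner product in (3.5) equals $\|\chi_n\|^2-\langle\chi_n,p+e_n\rangle+\langle e_n,p\rangle$. Thus (3.5) shows first that $\{\chi_n\}_{n\in I}$ is bounded, and then that $r_n=O(\gamma_n)$ on $I$. In particular, $\chi_n-y_n\to0$ and $\chi_n-u_{n+1}\to0$ along $I$. For each $z\in\mathbb C$, (3.1) and Lemma 3.1 now give
$$f(y_n,z)\ge\frac{\|u_{n+1}-z\|^2-\|\chi_n-z\|^2}{2\zeta_n}\longrightarrow0\quad\text{along }I.$$
Every weak cluster point of $\{\chi_n\}_{n\in I}$ is one of $\{y_n\}_{n\in I}$, so it lies in $S$ by Lemma 2.2 and has norm at least $\|p\|$. Boundedness and weak lower semicontinuity of the norm yield $\liminf_{n\in I}\|\chi_n\|\ge\|p\|$.

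For $n\in I$, (3.2) and (3.5) give
$$\begin{aligned}a_{n+1}\le\|\chi_n-p\|^2&=2\langle\chi_n,\chi_n-p\rangle+\|p\|^2-\|\chi_n\|^2\\&\le\delta+2\langle e_n,\chi_n-p\rangle+\|p\|^2-\|\chi_n\|^2.\end{aligned}$$
The last expression has upper limit at most $\delta$ along $I$. So there is $m\in I$ such that $a_{n+1}\le2\delta$ for all $n\in I$ with $n\ge m$. For every other $n\ge m$, we have $a_{n+1}<a_n$ by (3.4). By induction, $a_n\le2\delta$ for all $n>m$. As $\delta$ was arbitrary, $a_n\to0$. □

**Remark 3.1.** Condition (C2) served only to ensure $\inf_n\zeta_n>0$. Under (C1), (C3) and (C4), the theorem therefore holds for every run with this property. Condition (C3) was used only through the conclusion of Lemma 2.2. Unlike the proof in [9], the argument does not use the convexity of $S$, the variational characterization of $P_S$, or the relation $\|u_{n+1}-u_n\|\to0$.

The application to variational inequalities (cf. [9, Corollary 3.1]) follows as well.

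**Corollary 3.1.** *Let $\mathscr L:\mathbb H\to\mathbb H$ be Lipschitz continuous on $\mathbb H$, and pseudomonotone and sequentially weakly continuous on $\mathbb C$. Put $f(x,y)=\langle\mathscr Lx,y-x\rangle$, so that Steps 2 and 3 become*
$$y_n=P_{\mathbb C}(\chi_n-\zeta_n\mathscr L\chi_n),\qquad u_{n+1}=P_{\mathbb H_n}(\chi_n-\zeta_n\mathscr Ly_n).$$
*If the variational inequality* (EP) *has a solution, then $\{u_n\}$ converges strongly to its solution of least norm.*

*Proof.* Conditions (C1) and (C4) are immediate. Condition (C2) follows from
$$f(x,z)-f(x,y)-f(y,z)=\langle\mathscr Lx-\mathscr Ly,z-y\rangle.$$
By Remark 3.1, it remains to check the conclusion of Lemma 2.2, which we do by Minty's segment argument [19].

Let $x_k\rightharpoonup q$ be as in that lemma, so that $q\in\mathbb C$. Suppose that $\langle\mathscr Lq,z-q\rangle<0$ for some $z\in\mathbb C$. For $t\in(0,1)$ and $z_t=q+t(z-q)$, the number
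$$f(x_k,z_t)=f(x_k,z)+(1-t)\langle\mathscr Lx_k,q-z\rangle$$
is positive for large $k$. By (C1), $\langle\mathscr Lz_t,x_k-z_t\rangle\le0$ for such $k$. Letting $k\to\infty$ gives $\langle\mathscr Lz_t,z-q\rangle\ge0$, and letting $t\to0$ gives a contradiction. □

## 4. A Numerical Example

Experiments with Algorithm 3.1 can be found in [9, Section 4]. Here we compute one run in closed form. It plays no part in the proof above, and shows only that (C2) cannot be restricted to $x,y,z\in\mathbb C$.

**Problem 4.1.** Let $\mathbb H=\mathbb R$ and $\mathbb C=\{1\}$, and define
$$f(x,y)=F(x)(1-y)-F(x)^2,\qquad F(x)=\begin{cases}(1-x)2^{1/x}&\text{if }x>0,\\0&\text{if }x\le0.\end{cases}$$

Since $f(1,\cdot)=0$, we have $S=\{1\}$, and both (C1) and the Lipschitz-type inequality on $\mathbb C$ hold. Each $f(x,\cdot)$ is affine, so (C4) holds. Each $f(\cdot,y)$ is continuous away from $0$, vanishes on $(-\infty,0]$, and tends to $-\infty$ as $x\downarrow0$. Thus (C3) holds, even on all of $\mathbb R$.

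Take $u_0=u_1=1$, $\alpha=0$, $\varphi_n=0$, $\beta_n=1/(n+1)$, $\mu=3/4$ and $\zeta_1=\mu/2$. We claim that
$$u_n=1/n,\qquad\zeta_n=\mu2^{-n},\qquad\forall n\ge1.$$
This is true for $n=1$. If it holds for $n$, then $\chi_n=1/(n+1)\ne1=y_n$, so the stopping test of [9] is not met. Moreover, $\omega_n=-2^{n+1}(1-\chi_n)$, and
$$\chi_n-\zeta_n\omega_n-y_n=(2\mu-1)(1-\chi_n)>0.$$
Hence $\mathbb H_n=(-\infty,1]$ and $u_{n+1}=\chi_n=1/(n+1)$. Finally, $r_n=2(1-\chi_n)^2$ and $\Delta_n=2^{n+1}(1-\chi_n)^2$, so $\zeta_{n+1}=\mu2^{-n-1}$. This proves the claim. The iterates therefore converge to $0$, which is not a solution.
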